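\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Radv}{\mathcal{R}_{\rm adv}}
\newcommand{\Riid}{\mathcal{R}_{\rm iid}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bd}{\bm{\delta}}

\begin{document}
\title{The Regret Region of Collaborative Edge Computing under Directional Jamming}
\author{Claude}
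\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Devices that share their observations of server risks can learn faster. A directional jammer, however, leaves different devices with different servers, so exploration that helps one device can be costly for another. This paper asks which vectors of individual regrets can be guaranteed when risks are adversarial and observations are broadcast. The answer is a one-slot feasibility condition. It is necessary even for i.i.d.\ risks, and an algorithm termed CARE shows that it is sufficient. The two directions differ by a factor $O(\sqrt{\Lambda}\ln T)$, where $\Lambda$ is the logarithm of the number of distinguishable server lists. This factor is polylogarithmic for persistent jammers, and for independent links whose nonzero availabilities are bounded below. In those models, over long horizons, all devices can attain their individually best rates at once, and the value of cooperation has a closed form. In general the factor $\sqrt{\Lambda}$ is unavoidable: with correlated links, adversarial risks can be harder than i.i.d.\ risks by $\tilde\Omega(K^{1/4})$, where $K$ is the number of servers. The minimax regret against an adversarial jammer of limited power is also determined.
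\end{abstract}

\section{Introduction}

An edge device that offloads a task must trust a server whose risk it learns only afterwards, and a jammer may block some servers in any slot. Li, Chen and Giannakis \cite{li} modeled this as a sleeping bandit problem with adversarial losses. Two features distinguish their model. Devices share what they observe, and jamming is directional, so the accessible servers differ across devices.

The benefit of sharing is measured in \cite{li} by a \emph{value of cooperation}. This is a ratio of two regret upper bounds, computed with the side observations taken as given. It leaves open how much cooperation can really achieve. Every side observation comes from another device's choice, and that device has its own regret to control. If it can reach an excellent server that is jammed for its neighbor, it has little reason to try the servers that the neighbor needs to learn about.

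Earlier work treats parts of this question. Sleeping bandits with one learner are studied in \cite{kleinberg,kanade,schneider}. Individual regret in cooperative adversarial bandits is studied in \cite{baron,yi}, following \cite{cesa}, but there all agents have the same arms. Agent-specific arms are considered for stochastic rewards in \cite{baek,yang,makridis}. The closest result is due to Blanchard and Goyal \cite{blanchard}, who characterize the smallest worst-agent regret for stochastic rewards and fixed arm sets, up to logarithmic factors. The present paper allows adversarial risks and random or adversarial arm sets, and it describes the whole set of attainable regret vectors.

The tools have several sources. The algorithm combines approachability \cite{blackwell}, exploration by optimization \cite{exo}, and implicit exploration \cite{kocak}. The one-slot condition is a vector analogue of the decision-estimation coefficient \cite{foster22,foster23}, and it resembles the variance constraints of \cite{dudik}. The closed form uses balanced loads \cite{hajek}.

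The contributions are the following.
\begin{enumerate}
\item[\textbf{c1)}] The attainable regret vectors are described by a one-slot condition, for every family of device-specific jamming laws (Theorems \ref{t.ach} and \ref{t.conv}).
\item[\textbf{c2)}] For independent links, an explicit effective number of servers $\kappa_j$ gives the optimal long-horizon regret $\tilde\Theta(\sqrt{(1+\kappa_j)T})$ of every device $j$ simultaneously (Theorem \ref{t.closed}).
\item[\textbf{c3)}] Adversarial risks cost at most a factor $O(\sqrt\Lambda\ln T)$ more than i.i.d.\ risks, and this is tight up to logarithms (Theorem \ref{t.sep}).
\item[\textbf{c4)}] The minimax regret against a jammer that blocks up to $d$ servers per device is determined up to a logarithmic factor (Theorem \ref{t.budget}).
\end{enumerate}

\noindent\textbf{Notations:} Bold letters are vectors or matrices, and $x(k)$ is the $k$th entry of $\mathbf x$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln(JKT)$. By convention, $0/0=0$.

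\section{Models and Problem Formulation}

This section specifies the network and the one-slot condition that will describe its limits.

\subsection{Modeling assumptions}
There are servers $\cK=\{1,\dots,K\}$, devices $j=1,\dots,J$, and $T\ge4$ slots.

\emph{Security risk.} In slot $t$ the servers have computing and privacy risks $\bg_t\in[0,1]^{2\times K}$. Device $j$ has a weight $\rho_t^j\in[0,1]$, and its risk at server $k$ is
\[
r_t^j(k)=\rho_t^j\gamma_{1,t}(k)+(1-\rho_t^j)\gamma_{2,t}(k).
\]
This is the model of \cite{li} with normalized task sizes. The weights are called \emph{common} if they all equal one constant. The superscript of $r_t^j$ is then dropped.

\emph{Jamming attacks.} A \emph{state} $\omega$ assigns to every device a weight and a probability law on subsets of $\cK$. A family $\Omega$ of states is given. In slot $t$, an adversary who has seen the past chooses $\omega_t\in\Omega$ and $\bg_t$. The state is announced, and the risks stay hidden. The accessible sets $\cK_t^j$ are then drawn from their laws, independently across devices. Device $j$ sees $\cK_t^j$ and selects $a_t^j\in\cK_t^j$. If the set is empty, it idles at zero risk.

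\emph{Stochastic} jamming is the case of a single state. \emph{Adversarial} jamming is the case in which all laws in $\Omega$ are point masses, so announcing the state amounts to reporting the accessible sets. A single state of point masses is called \emph{persistent} jamming.

\emph{Device cooperation.} After each slot, every device broadcasts its selected server and that server's two risks. Broadcast sharing and known laws are stronger assumptions than those of \cite{li}, and the upper bounds below need both. The lower bounds hold even for a central controller, and hence for every sharing graph.

\emph{Regret.} A list $\phi$ is an ordering of $\cK$, and $\phi(\cA)$ is its first member in $\cA$. The regret of device $j$ is
\[
{\rm Reg}_T^j=\max_\phi\ \E\sum_{t=1}^T\Big[r_t^j(a_t^j)-r_t^j\big(\phi(\cK_t^j)\big)\Big].
\]
Let $\Radv$ be the set of $\mathbf R\in[\sqrt T,\infty)^J$ for which one protocol guarantees ${\rm Reg}_T^j\le R_j$ for all $j$ and all adversaries. Define $\Riid\supseteq\Radv$ in the same way, using only adversaries that keep one state fixed and draw $\bg_t$ i.i.d. The floor $\sqrt T$ is the order of regret for two servers under full information.

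\subsection{Reformulation as a one-slot problem}
Fix a state, and let $\br^j(\bg)$ be the risk vector of device $j$ under $\bg$. A randomized rule for selecting from the accessible set induces a vector $\bq^j$ of overall selection probabilities. These vectors form a polytope $\cQ^j$. Let $\bu_\phi^j\in\cQ^j$ be the vector induced by list $\phi$. Any linear function on $\cQ^j$ is minimized by the list that sorts its coefficients.

A \emph{design} is a tuple $\bq\in\prod_j\cQ^j$. Its \emph{load} $\bn=\sum_j\bq^j$ gives the expected number of visits to each server. For nonnegative vectors, put
\[
\psi(\bu,\mathbf v)=\sum_{k}\frac{u(k)^2}{u(k)+v(k)}.
\]
This function is continuous, convex and nonincreasing in $\mathbf v$. It also satisfies
\begin{equation}\label{e.scale}
\psi(\bu,c\mathbf v)\le\max\{1,1/c\}\,\psi(\bu,\mathbf v),\qquad c>0.
\end{equation}

Define $\cC$ as the set of $\mathbf B\in[\sqrt T,\infty)^J$ with the following property. For every state in $\Omega$ and every $\bg\in[0,1]^{2\times K}$, some design satisfies
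\begin{equation}\label{e.region}
\big\langle\bq^j-\bu_\phi^j,\br^j(\bg)\big\rangle+\psi\big(\bu_\phi^j,B_j\bn\big)\le\frac{B_j}{T}\qquad\text{for all }j,\phi .
\end{equation}
The first term is the excess risk of device $j$ over list $\phi$. The second measures how poorly the network observes the servers that this list uses. Thus a list may be poorly observed only if it is also clearly inferior. Increasing any $B_j$ preserves membership in $\cC$.

Finally, let $\Phi^j$ be a smallest set of lists such that every list $\phi$ has some $\phi'\in\Phi^j$ with $\Pb\big(\phi(\cK^j)\ne\phi'(\cK^j)\big)\le T^{-1/2}$ in every state. Put
\[
\Lambda=\max\Big\{1,\ \ln\sum\nolimits_j|\Phi^j|\Big\}.
\]
Always $|\Phi^j|\le K!$. Under persistent jamming $|\Phi^j|\le K$. If at most $d$ servers per device are blocked in a slot, then $|\Phi^j|\le K^{d+1}$.

\section{Server Selection under Stochastic Jamming}

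The algorithm and the first two theorems are stated for any family $\Omega$, since Section \ref{s.adv} uses them too. The remaining results of this section concern a single state.

\subsection{CARE for coordinated exploration}
The algorithm, Coordinated Allocation of Risk Exploration (CARE), keeps a weight $w_t(j,\phi)$ for each device $j$ and list $\phi\in\Phi^j$. A large weight signals that device $j$ may be close to its regret budget against $\phi$. Given stepsizes $\eta_j$, the design in slot $t$ minimizes
\begin{equation}\label{e.prog}
\max_{\bg\in[0,1]^{2\times K}}\ \sum_{j}\sum_{\phi\in\Phi^j}w_t(j,\phi)\,\eta_j\Big[\big\langle\bq^j-\bu_\phi^j,\br^j(\bg)\big\rangle+2\psi\big(\bu_\phi^j,\bn/\eta_j\big)\Big],
\end{equation}
where all quantities refer to $\omega_t$. This is a convex program in $JK$ variables. After the broadcasts, the risk of each list is estimated by
\begin{equation}\label{e.est}
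Y_t(j,\phi)=\sum_{i=1}^J\frac{u_\phi^j(a_t^i)\,r_t^j(a_t^i)}{n_t(a_t^i)+\eta_ju_\phi^j(a_t^i)},
\end{equation}
where idle devices contribute zero. All devices hold the same weights and break ties in \eqref{e.prog} in the same way. No shared randomness is needed.

\begin{algorithm}[t]
\caption{CARE for device $i$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $w_1(j,\phi)=1$ for all $j$ and $\phi\in\Phi^j$.
\For{$t=1,\dots,T$}
\State Compute a design $\bq_t$ minimizing \eqref{e.prog}, and its load $\bn_t$.
\State Select $a_t^i\in\cK_t^i$ by a rule that induces $\bq_t^i$.
\State Broadcast $a_t^i$ and its two risks, and compute \eqref{e.est}.
\State Set $w_{t+1}(j,\phi)=w_t(j,\phi)\exp\big(\eta_j[r_t^j(a_t^j)-Y_t(j,\phi)]\big)$ for all $j,\phi$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}

\begin{theorem}\label{t.ach}
If $\mathbf B\in\cC$, then CARE with $\eta_j=\sqrt\Lambda/B_j$ guarantees ${\rm Reg}_T^j\le6\sqrt\Lambda\,B_j$ for every device and every adversary.
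\end{theorem}
\begin{proof}See Appendix \ref{a.ach}.\end{proof}

\begin{theorem}\label{t.conv}
There is an absolute constant $c_1\ge1$ such that $\mathbf R\in\Riid$ implies $(c_1\ln T)\,\mathbf R\in\cC$.
\end{theorem}
\begin{proof}See Appendix \ref{a.conv}.\end{proof}

The converse needs more than one testing argument, because a good protocol may visit a poor server less often than \eqref{e.region} requires. The proof therefore runs the protocol on logarithmically many rescaled instances and mixes the resulting designs.

\begin{corollary}\label{c.equiv}
The regions $\Radv$, $\Riid$ and $\cC$ coincide up to scaling by $6c_1\sqrt\Lambda\ln T$.
\end{corollary}

This holds at every horizon and for every tradeoff among devices. Under persistent jamming, the factor is $O(\sqrt{\ln(JK)}\ln T)$.

\begin{remark}
The bound stated for SAVE-S in \cite[Theorem 1]{li} is not used here, and it fails in general. Take one device and the fixed stepsizes of \cite{li}. Server 1 is always accessible with risk $1/2$, and server 2 is accessible with probability $1/4$ and has risk $1$. The SAVE-S estimator does not correct for availability. For each $t\ge T/2$, Chebyshev's inequality shows that, with probability $1-o(1)$, its cumulative estimates are at least $(3/8-o(1))t$ for server 1 and at most $(1/4+o(1))t$ for server 2. It then prefers server 2, and its regret is $\Omega(T)$.
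\end{remark}

\subsection{The value of cooperation for independent links}
The region has a closed form under the following assumption.

\vspace{0.1cm}
\noindent\textbf{(as1)} \textit{Weights are common. Links are accessible independently, each with its own probability in $\{0\}\cup[\alpha,1]$, where $\alpha>0$.}
\vspace{0.1cm}

Persistent jamming is the case $\alpha=1$. Let $\cA_j\ne\emptyset$ be the set of servers that device $j$ reaches with positive probability, and let $\ell=\lceil\alpha^{-1}\ln T\rceil$. Any $\ell$ servers of $\cA_j$ are all blocked with probability at most $1/T$, so $|\Phi^j|\le K^\ell$. For disjoint sets $\cU,\cS\subseteq\cK$, put
\[
\pi_j(\cU)=\Pb(\cK^j\cap\cU=\emptyset),\qquad
h(\cU,\cS)=\sum_{i=1}^J\Pb\big(\cK^i\cap\cU=\emptyset,\ \cK^i\cap\cS\ne\emptyset\big).
\]
The \emph{effective number of servers} of device $j$ is
\begin{equation}\label{e.kappa}
\kappa_j=\max_{\cU,\cS}\frac{|\cS|\,\pi_j(\cU)^2}{h(\cU,\cS)},
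\end{equation}
where $\cU,\cS$ are disjoint, $\emptyset\ne\cS\subseteq\cA_j$, and $\pi_j(\cU)>0$.

To read \eqref{e.kappa}, suppose the servers in $\cU$ are clearly the safest and those in $\cS$ are tied behind them. Device $j$ needs $\cS$ in at most a fraction $\pi_j(\cU)$ of the slots. On average, $h(\cU,\cS)$ devices can explore $\cS$ at no cost. Since $h(\cU,\cS)\ge\alpha\pi_j(\cU)$, one has $\kappa_j\le|\cA_j|/\alpha$.

\begin{theorem}\label{t.closed}
Under (as1), the following hold.
\begin{enumerate}
\item[(a)] With suitable stepsizes, CARE guarantees, for all devices at once,
\[
{\rm Reg}_T^j=O\Big(\alpha^{-3/2}\ln^3(JKT)\sqrt{(1+\kappa_j)T}\Big).
\]
\item[(b)] If $\mathbf R\in\Riid$ and $\sum_iR_i\le\alpha^2T/(2c_1K\ln T)$, then for every $j$,
\[
R_j\ge\frac{\alpha}{2c_1\ln T}\sqrt{\kappa_jT}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{a.closed}.\end{proof}

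For fixed $\alpha$ and long horizons, the devices therefore have no conflict of interest. No device can improve on (a) by more than logarithmic factors, even if all the others accept nearly linear regret. A device on its own has $\kappa_j=\Theta(|\cA_j|)$. Define the value of cooperation $\lambda^j$ as the ratio of the optimal rates with and without sharing. Then
\begin{equation}\label{e.lambda}
\lambda^j=\tilde\Theta\Big(\sqrt{(1+\kappa_j)/|\cA_j|}\Big).
\end{equation}

\subsection{The price of adversarial risks}
When a device's links are correlated, $\Lambda$ can be large. The next result shows that the factor $\sqrt\Lambda$ in Corollary \ref{c.equiv} then reflects a real difference between the two kinds of risk.

Split $K=M^2$ servers into groups $\cG_1,\dots,\cG_M$ of size $M\ge2$, and let the weights be common. In each slot, device 1 can access one uniformly random group. For each pair of groups, a \emph{team} of $2M$ further devices always has access to exactly those two groups. Here $\Lambda=O(M\ln M)$.

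\begin{theorem}\label{t.sep}
In this network, one protocol gives every device regret $O(\sqrt{T\ln(KT)})$ under all i.i.d.\ risks. If $T\ge2^{18}M^{15}$, then under every protocol some device has regret at least $\sqrt{MT}/300$ against some oblivious adversary.
\end{theorem}
\begin{proof}See Appendix \ref{a.sep}.\end{proof}

The gap is $\tilde\Omega(K^{1/4})=\tilde\Omega(\sqrt\Lambda)$. With i.i.d.\ risks, the teams abandon at most one group. An adversary can make them abandon each group in turn.

\section{Server Selection under Adversarial Jamming}\label{s.adv}
The jammer now chooses the accessible sets itself, and may change them in every slot. Weights are common throughout this section.

\subsection{From one pattern to a family of patterns}
The region $\cC$ of a family is the intersection of the regions of its members. By Corollary \ref{c.equiv}, a jammer that switches among patterns is thus at most a factor $O(\sqrt\Lambda\ln T)$ more harmful than one that must commit to a single pattern.

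\begin{corollary}
Let $\bar\kappa_j$ be the largest value of \eqref{e.kappa} over the patterns in $\Omega$, all with nonempty accessible sets. CARE attains regret $\tilde O\big(\sqrt{\Lambda(1+\bar\kappa_j)T}\big)$ for all devices at once. Theorem \ref{t.closed}(b) holds with $\alpha=1$ and $\bar\kappa_j$ in place of $\kappa_j$.
\end{corollary}
\begin{proof}
Appendix \ref{a.closed} gives a vector in the region of each pattern. Their entrywise maximum lies in $\cC$, so Theorem \ref{t.ach} applies. For the lower bound, fix a pattern attaining $\bar\kappa_j$.
\end{proof}

\subsection{Performance against a jammer of limited power}
When only the number of blocked servers is restricted, the dependence on the jammer's power can be determined as well.

\begin{theorem}\label{t.budget}
Let $K\ge4$, $1\le d\le K/2$ and $T\ge dK$. Suppose the jammer may block any set of at most $d$ servers for each device in each slot. Put
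\[
\Gamma=d\sqrt T+\min\Big\{\sqrt{dKT},\ \big(dKT^2/J\big)^{1/3}\Big\}.
\]
The minimax value of $\max_j{\rm Reg}_T^j$ is $\Omega(\Gamma)$ and $O\big(\Gamma\sqrt{\ln(JK)}\big)$. CARE attains the upper bound.
\end{theorem}
\begin{proof}See Appendix \ref{a.budget}.\end{proof}

A lone device has rate $\sqrt{dKT}$. Cooperation therefore improves the worst device's rate only when $J$ exceeds $\sqrt{T/(dK)}$. This is already true for $d=1$.

\section{Worked Examples}
This section evaluates \eqref{e.kappa} for two kinds of jamming.

\subsection{Persistent jamming}
The best choice in \eqref{e.kappa} is $\cU=\cK\setminus\cA_j$, which gives
\[
\kappa_j=\max_{\emptyset\ne\cS\subseteq\cA_j}\frac{|\cS|}{|\{i:\cA_i\subseteq\cA_j,\ \cA_i\cap\cS\ne\emptyset\}|}.
\]
So only devices whose servers are all accessible to $j$ improve its long-horizon rate.

Take $J=K$. If $\cA_j=\{1,\dots,j\}$, then $\kappa_j=1$, and every device attains the full-information rate up to logarithms. If $\cA_j=\cK\setminus\{j\}$, then $\kappa_j=K-1$. No device gains, although any two have $K-2$ servers in common.

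\subsection{Links of unequal quality}
Let every link be blocked independently with a probability in a fixed interval $[p_-,p_+]\subset(0,1)$. Put $\theta=1$ if $p_-\ge p_+^2$, and $\theta=\ln(1/p_+)/\ln(p_+/p_-)$ otherwise.

\begin{corollary}
The largest value of $1+\kappa_j$ over such networks is $\Theta(1+KJ^{-\theta})$, with constants depending on $p_\pm$.
\end{corollary}
\begin{proof}
Let $|\cU|=c$. Then $\pi_j\le p_+^c$ and $h\ge(1-p_+)\max\{\pi_j,Jp_-^c\}$. Since $\min\{x,y\}\le x^{1-\theta}y^\theta$ and $p_+^{1+\theta}\le p_-^\theta$,
\[
(1-p_+)\,\pi_j^2/h\le\min\big\{p_+^c,\ p_+^{2c}/(Jp_-^c)\big\}\le J^{-\theta}.
\]
For the reverse bound, give device $j$ blocking probability $p_+$ and all others $p_-$, and take $\cS=\cK\setminus\cU$. If $\theta=1$, then $c=0$ gives $\kappa_j\ge K/J$. Otherwise let $c=\lceil\ln J/\ln(p_+/p_-)\rceil$. If $c>K/2$, then $KJ^{-\theta}=O(1)$. If $c\le K/2$, then $h\le2p_+^c$, so $\kappa_j\ge Kp_+^c/4\ge p_+KJ^{-\theta}/4$.
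\end{proof}

By \eqref{e.lambda}, the worst-case value of cooperation is $\tilde\Theta(K^{-1/2}+J^{-\theta/2})$. The exponent of full pooling, $\theta=1$, is retained exactly when $p_-\ge p_+^2$.

\section{Conclusions}
The regret vectors attainable by cooperating devices under directional jamming were described by a one-slot condition. The description is tight up to logarithms whenever $\Lambda$ is polylogarithmic. For independent links with fixed $\alpha$, it gives each device's value of cooperation in closed form. For general correlated links, it locates the region only within a factor $O(\sqrt\Lambda\ln T)$, and Theorem \ref{t.sep} shows that a substantially sharper description must distinguish adversarial from i.i.d.\ risks. Such a description remains open, as do matching upper bounds for one-way sharing and unknown laws.

\appendix

\subsection{Proof of Theorem \ref{t.ach}}\label{a.ach}
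The following lemma is also used for Theorem \ref{t.budget}.

\begin{lemma}\label{l.care}
Let $\Lambda\le T$ and $0<\eta_j\le\sqrt{\Lambda/T}$. Suppose that for every state and every $\bg$, some design satisfies
\begin{equation}\label{e.suff}
\big\langle\bq^j-\bu_\phi^j,\br^j(\bg)\big\rangle+2\psi(\bu_\phi^j,\bn/\eta_j)\le\frac{2\Lambda}{\eta_jT}\qquad\text{for all }j,\phi.
\end{equation}
Then CARE has ${\rm Reg}_T^j\le6\Lambda/\eta_j$ for all $j$.
\end{lemma}
\begin{proof}
Let $\E_t$ condition on the past and on $(\omega_t,\bg_t)$. Fix $(j,\phi)$, drop the indices, and write $\psi=\psi(\bu,\bn/\eta)=\sum_k\eta u(k)^2/(n(k)+\eta u(k))$. From \eqref{e.est},
\begin{equation}\label{e.bias}
\langle\bu,\br\rangle-\psi\le\E_tY=\sum_k\frac{n(k)u(k)r(k)}{n(k)+\eta u(k)}\le\langle\bu,\br\rangle\le1.
\end{equation}
The $J$ summands of $Y$ are conditionally independent, so
\[
\E_tY^2\le1+\sum_k\frac{n(k)u(k)^2}{(n(k)+\eta u(k))^2}\le1+\psi/\eta.
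\]
The exponent $X=\eta(r(a_t^j)-Y)$ satisfies $X\le1$ and $X^2\le\eta^2(1+Y^2)$. Since $e^X\le1+X+X^2$ for $X\le1$,
\begin{equation}\label{e.step}
\E_te^X\le1+\eta\big[\langle\bq_t^j-\bu,\br\rangle+2\psi\big]+2\Lambda/T.
\end{equation}

Let $W_t=\sum_{j,\phi}w_t(j,\phi)$. The sum in \eqref{e.prog} is continuous and convex in $\bq$ and linear in $\bg$, and both domains are compact and convex. By the minimax theorem and \eqref{e.suff}, the minimum of \eqref{e.prog} is at most $2\Lambda W_t/T$. Hence \eqref{e.step} gives $\E_tW_{t+1}\le(1+4\Lambda/T)W_t$. As $W_1\le e^\Lambda$, it follows that $\E W_{T+1}\le e^{5\Lambda}$.

By \eqref{e.bias} and Jensen's inequality, $\eta_j$ times the expected regret against $\phi\in\Phi^j$ is at most $\E\ln w_{T+1}(j,\phi)\le5\Lambda$. Passing to an arbitrary list adds at most $\sqrt T\le\Lambda/\eta_j$ to the regret.
\end{proof}

If $\Lambda>T$, the bound of Theorem \ref{t.ach} exceeds $T$ and is trivial. Otherwise apply \eqref{e.region} to $\bg/(2\sqrt\Lambda)$ and multiply by $2\sqrt\Lambda$. By \eqref{e.scale}, $\psi(\bu,\bn/\eta_j)\le\sqrt\Lambda\,\psi(\bu,B_j\bn)$. This gives \eqref{e.suff}, and Lemma \ref{l.care} proves the theorem.

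\subsection{Proof of Theorem \ref{t.conv}}\label{a.conv}
Fix a state and a protocol attaining $\mathbf R\in\Riid$. \emph{Instance} $\bm\nu$ has independent Bernoulli risks with means $\bm\nu$.

Let the history comprise the protocol's random seed and all past sets, selections and observations. Let $\hat\bq^j$ be the time average of the selection probabilities of device $j$ conditional on the history. Then $\hat\bq^j\in\cQ^j$, and it is the same function of the history in every instance. Moreover,
\begin{equation}\label{e.reg}
{\rm Reg}_T^j=T\,\E\Big[\langle\hat\bq^j,\br^j(\bm\nu)\rangle-\min_{\mathbf v\in\cQ^j}\langle\mathbf v,\br^j(\bm\nu)\rangle\Big],
\end{equation}
and the bracket is never negative. Call $(\E\hat\bq^j)_j$ the protocol's design in instance $\bm\nu$.

\begin{lemma}\label{l.test}
Let $\bm\nu\in[1/2,3/4]^{2\times K}$, and let $\bq,\bn$ be the protocol's design and load in this instance. If $\bu\in\cQ^j$ is within $R_j/T$ of minimizing $\langle\cdot,\br^j(\bm\nu)\rangle$, then $\psi(\bu,R_j\bn)\le c_0R_j/T$, where $c_0=13000$.
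\end{lemma}
\begin{proof}
Write $R=R_j$ and $\cS=\{k:u(k)>4q^j(k)\}$. Since $n(k)\ge q^j(k)$, the servers outside $\cS$ contribute at most $4/R\le4R/T$ to $\psi(\bu,R\bn)$. Let $\Psi$ be the contribution of $\cS$, and suppose that $\Psi>12672R/T$. Put
\[
\tau=\frac{12R}{T\Psi}<\frac1{1056},\qquad
\delta(k)=\frac{\tau\,u(k)}{u(k)+Rn(k)}\ \text{ for }k\in\cS,
\]
and $\delta(k)=0$ elsewhere. Then $\langle\bu,\bd\rangle=12R/T$ and $\sum_kn(k)\delta(k)^2\le\tau^2\Psi/R=12\tau/T$.

Obtain $\bm\nu'$ by subtracting $\bd$ from both rows of $\bm\nu$. All means stay in $[1/4,3/4]$, so one observation of server $k$ contributes at most $11\delta(k)^2$ to the Kullback--Leibler divergence. By the chain rule, the divergence of the history under $\bm\nu$ from that under $\bm\nu'$ is at most $132\tau\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Under $\bm\nu$, $\E\langle\hat\bq^j,\bd\rangle\le\langle\bu,\bd\rangle/4=3R/T$. So the event $\langle\hat\bq^j,\bd\rangle\le6R/T$ has probability at least $1/2$ under $\bm\nu$, and at least $1/4$ under $\bm\nu'$. On this event,
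\[
\langle\hat\bq^j-\bu,\br^j(\bm\nu')\rangle=\langle\hat\bq^j-\bu,\br^j(\bm\nu)\rangle+\langle\bu-\hat\bq^j,\bd\rangle\ge5R/T.
\]
By \eqref{e.reg}, the regret under $\bm\nu'$ is at least $5R/4$, a contradiction.
\end{proof}

Now fix $\bg$. For $\bu\in\cQ^j$, let $\Delta_j(\bu)\in[0,1]$ be the excess of $\langle\bu,\br^j(\bg)\rangle$ over its minimum on $\cQ^j$. Put $s_0=\lceil\log_2T\rceil$. For $s=0,\dots,s_0$, let $\bq_s,\bn_s$ be the protocol's design and load in the instance with entries $\frac12+2^{-s-2}\bg$. All vectors in $\cQ^j$ have the same total mass, so the excess risk in this instance is $2^{-s-2}\Delta_j$. Therefore $\Delta_j(\bq_s^j)\le2^{s+2}R_j/T$.

Form $\bq$ by giving $\bq_s$ weight $2^{-s-1}$, and giving the remaining weight to each device's best list. Then
\begin{equation}\label{e.mix}
\Delta_j(\bq^j)\le2(s_0+1)R_j/T,\qquad \bn\ge2^{-s-1}\bn_s\quad\text{for all }s.
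\end{equation}
Put $B_j=(4c_0+2s_0)R_j$. Given $j$ and $\bu=\bu_\phi^j$, let $s$ be the least index with $2^{-s}\Delta_j(\bu)\le R_j/T$. It exists, and $2^s\le1+2T\Delta_j(\bu)/R_j$. By \eqref{e.scale}, \eqref{e.mix} and Lemma \ref{l.test},
\[
\psi(\bu,B_j\bn)\le\Big(1+\frac{2^{s+1}R_j}{B_j}\Big)\frac{c_0R_j}{T}\le(c_0+1)\frac{R_j}{T}+\Delta_j(\bu).
\]
The first term of \eqref{e.region} equals $\Delta_j(\bq^j)-\Delta_j(\bu)$. So the left side of \eqref{e.region} is at most $(2s_0+c_0+3)R_j/T\le B_j/T$, which proves the theorem.

\subsection{Proof of Theorem \ref{t.closed}}\label{a.closed}
Consider an ordered partition of $\cK$ into classes. Restrict every device to select within the first class that its accessible set meets. Among such rules, call \emph{balanced} those whose load minimizes $\sum_kn(k)^2$.

\begin{lemma}\label{l.bal}
Let $k\in\cA_j$, let $\cU$ be the union of the classes before that of $k$, and suppose $\pi_j(\cU)>0$. Then the balanced load satisfies $n(k)\ge\pi_j(\cU)^2/\kappa_j$.
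\end{lemma}
\begin{proof}
A balanced rule selects only servers of least load among those it is allowed, since otherwise moving a little probability would reduce the objective. Let $\mathcal H$ consist of the servers in the class of $k$ with load at most $n(k)$. Put $\cS=\mathcal H\cap\cA_j$ and $\cU'=\cU\cup(\mathcal H\setminus\cA_j)$. Then $k\in\cS$ and $\pi_j(\cU')=\pi_j(\cU)$.

Suppose a device's accessible set avoids $\cU'$ and meets $\cS$. That device selects a server of $\mathcal H$, and hence of $\cS$. Therefore $h(\cU',\cS)\le\sum_{k'\in\cS}n(k')\le|\cS|\,n(k)$. Substituting in \eqref{e.kappa} gives the claim.
\end{proof}

\emph{Part (a).} Put $\epsilon_j=\sqrt{(1+\kappa_j)/T}$, $s_0=\lceil\log_2T\rceil$ and $G=2(s_0+1)$. Since $\Lambda\le1+\ell\ln K+\ln J$, Theorem \ref{t.ach} reduces the claim to showing that $B_j=2G\ell T\epsilon_j$ defines a vector in $\cC$. Fix a risk vector $\br$, and define $\Delta_j$ as in Appendix \ref{a.conv}.

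\emph{The design.} For each $x=2^{1-s}$ with $0\le s\le s_0$, form two grids of half-open intervals of length $2x$. Their endpoints lie in $2x\mathbb Z$ and in $x+2x\mathbb Z$. Two numbers at distance at most $x$ share a cell in at least one of these grids. Each of the $G$ grids $g$ partitions the servers by risk, with lower risks first. Let $\bn_g$ be its balanced load, and put $v_g(k)=(Tn_g(k))^{-1/2}$.

Each device picks a grid uniformly and draws a server $k$ by its balanced rule. It keeps $k$ with probability $\min\{1,v_g(k)/x\}$, and otherwise selects its best accessible server. Let $\bq,\bn$ be the resulting design and load.

Fix $j$, and sort $\cA_j$ by risk as $k_1,k_2,\dots$. Let $\beta_m$ be the probability that $k_1,\dots,k_{m-1}$ are all blocked. Call $m$ \emph{shallow} if $\beta_m>\epsilon_j$. There are at most $\ell$ shallow indices. The first accessible server is $k_m$ with probability at most $\beta_m$, and it has a non-shallow index with probability at most $\epsilon_j$. If $m$ is shallow and $k\in\cA_j$ shares a cell of $g$ with $k_m$, then Lemma \ref{l.bal} applies with $\pi_j(\cU)\ge\beta_m$. It gives
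\begin{equation}\label{e.width}
v_g(k)\le\epsilon_j/\beta_m.
\end{equation}

\emph{Its cost.} A drawn server $k$ has excess risk at most $2x$, and is kept with probability at most $v_g(k)/x$. By \eqref{e.width}, each shallow index contributes at most $2\epsilon_j$ to the expected excess risk. Hence
\begin{equation}\label{e.cost}
\Delta_j(\bq^j)\le(2\ell+1)\epsilon_j.
\end{equation}

\emph{Its load.} Let $m$ be shallow, and let $k\in\cA_j$ have $r(k)\ge r(k_m)$. Put
\[
y_{mk}=r(k)-r(k_m)+\epsilon_j/\beta_m\in[T^{-1/2},2].
\]
Some grid with $x\in[y_{mk},2y_{mk})$ has $k$ and $k_m$ in one cell. For this grid $v_g(k)\le x$ by \eqref{e.width}, so
\begin{equation}\label{e.load}
n(k)\ge\frac{n_g(k)v_g(k)}{Gx}=\frac1{GTv_g(k)x}\ge\frac{\beta_m}{2GT\epsilon_jy_{mk}}=\frac{\ell\beta_m}{B_jy_{mk}}.
\end{equation}

Now let $\bu=\bu_\phi^j$. Let $f_{mk}$ be the probability that $k_m$ is the first accessible server and $\phi$ selects $k$. Write $u(k)=b_k+\sum_mf_{mk}$, with the sum over shallow $m$. Then $\sum_kb_k\le\epsilon_j$ and $\sum_kf_{mk}\le\beta_m$. The Cauchy--Schwarz inequality and \eqref{e.load} give
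\[
\frac{u(k)^2}{u(k)+B_jn(k)}\le b_k+\sum_m\frac{\ell f_{mk}^2}{B_jn(k)}\le b_k+\sum_mf_{mk}\,y_{mk}.
\]
Summing over $k$ yields $\psi(\bu,B_j\bn)\le\Delta_j(\bu)+(\ell+1)\epsilon_j$. With \eqref{e.cost}, the left side of \eqref{e.region} is at most $(3\ell+2)\epsilon_j\le B_j/T$, as required.

\emph{Part (b).} By Theorem \ref{t.conv}, $\mathbf B=(c_1\ln T)\mathbf R$ lies in $\cC$, and $\sum_iB_i\le\alpha^2T/(2K)$. It suffices to show $B_j^2\ge\alpha^2\kappa_jT/4$. This is clear if $\kappa_j\le1$.

Otherwise let $(\cU,\cS)$ attain \eqref{e.kappa}, and write $h=h(\cU,\cS)$ and $v=\alpha\pi_j(\cU)$. From $h\ge v$ and $\kappa_j>1$ one gets $\pi_j(\cU)\ge\alpha/K$. Therefore
\begin{equation}\label{e.hv}
h\ge v\ge\alpha^2/K\ge2\sum\nolimits_iB_i/T.
\end{equation}
Take risks $0$ on $\cU$, $1/2$ on $\cS$ and $1$ elsewhere, and a design satisfying \eqref{e.region}. Applied to a best list, \eqref{e.region} gives $\Delta_i(\bq^i)\le B_i/T$. Selecting from $\cS$ while a server of $\cU$ is accessible costs $1/2$. Hence $\sum_{k\in\cS}n(k)\le h+2\sum_iB_i/T\le2h$, and some $k\in\cS$ has $n(k)\le2h/|\cS|$.

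The list that ranks $\cU$ first, then $k$, then the rest of $\cS$ is optimal for device $j$, and it has $u(k)\ge v$. So \eqref{e.region} gives $v^2\le(v+B_jn(k))B_j/T$. By \eqref{e.hv}, $vB_j/T\le v^2/2$. Thus $B_j^2\ge Tv^2|\cS|/(4h)=\alpha^2\kappa_jT/4$.

\subsection{A lemma on one hidden server}
Both remaining lower bounds use a stopped form of the argument in \cite{auer}. In both, the two rows of $\bg_t$ are taken equal.

\begin{lemma}\label{l.needle}
During a block of slots, let $P\ge2$ servers have independent Bernoulli risks. All have mean $1/2$, except for a uniformly random server $k^*$ with mean $1/2-\delta$, where $0<\delta\le1/4$. Suppose nothing else in the environment depends on $k^*$ until the block ends. Let $Z$ count the selections of these servers by all devices during the block. If $F_k\ge0$ are functions of the history at the end of the block with $\sum_kF_k\le1$, then
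\[
\E F_{k^*}\le5/8+4\delta\sqrt{\E Z/P}.
\]
\end{lemma}
\begin{proof}
Halt the block, before revealing risks, in the first slot in which the count would exceed $z=8\E Z$. This happens with probability at most $1/8$. Let $F_k'=0$ if it happens, and $F_k'=F_k$ otherwise.

Let $\Pb_k$ be the law of the halted history given $k^*=k$, and $\Pb_0$ its law when all $P$ means are $1/2$. If $Z_k$ counts the revealed selections of $k$, then $\sum_kZ_k\le z$ and ${\rm KL}(\Pb_0\|\Pb_k)\le4\delta^2\E_0Z_k$. Pinsker's and Jensen's inequalities give $P^{-1}\sum_k\E_kF_k'\le1/P+\delta\sqrt{2z/P}$. Adding $1/8$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{t.sep}}\label{a.sep}
\emph{I.i.d.\ risks.} Each team assigns one member to each of its $2M$ servers. A member selects its own server until the team discards it, and any surviving server afterwards. Put $e_t=\sqrt{\ln(2KT^2)/(2t)}$. After slot $t$, the team discards every server whose average risk exceeds the least surviving average by more than $2e_t$.

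By Hoeffding's inequality, with probability at least $1-1/T$ all averages are within $e_t$ of their means. On this event each team retains its best server, and all its survivors after slot $t$ are within $4e_t$ of that server. Each member thus has regret $O(\sqrt{T\ln(KT)})$.

When device 1 faces a group in which some team has a survivor, it selects that survivor. These slots cost $O(\sqrt{T\ln(KT)})$ in total. At most one group can ever lose its survivors in all teams, because the team covering any two groups retains a server. From the time this happens, device 1 runs anytime EXP3 \cite{auer} on that group, with regret $O(\sqrt{nM\ln M})$ over $n$ visits. The visits are independent of the risks, and $\E n\le T/M$. These slots therefore cost $O(\sqrt{T\ln M})$.

\emph{Adversarial risks.} Suppose every team member has regret at most $R=\sqrt{MT}$ against all oblivious adversaries, since otherwise there is nothing to prove. Put
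\[
L=\lfloor T/M\rfloor,\qquad \epsilon=\frac1{16M^3},\qquad \delta=\frac{M}{46\sqrt L}.
\]
The assumption on $T$ gives $R\le\epsilon^2L$ and $\delta\le\epsilon/2$. Use $M$ phases of $L$ slots, followed by zero risks. In phase $m$, the risks are as follows.
\begin{itemize}
\item Groups before $\cG_m$ have risk $0$.
\item Groups after $\cG_m$ have risk $1/2-\epsilon$.
\item Group $\cG_m$ is as in Lemma \ref{l.needle}, with an independent hidden server $k_m^*$.
\end{itemize}
The next step bounds a team member's expected number of selections from $\cG_m$ in phase $m$.

First suppose its other group comes after $\cG_m$. Consider the adversary that sets all risks to zero after phase $m$, which does not change the behavior up to that point. Compare with a server of the other group. Earlier phases contribute no regret, and each selection in question costs at least $\epsilon/2$. Their expected number is thus at most $2R/\epsilon\le2\epsilon L$.

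Next suppose its other group is $\cG_{m'}$ with $m'<m$, and compare with a server of $\cG_{m'}$. Phase $m'$ contributes at least $-\epsilon L$ to the regret, and no other phase contributes negatively. Each selection in question costs at least $1/4$. Their expected number is thus at most $4(R+\epsilon L)\le8\epsilon L$.

At most $2M^2$ team members can access $\cG_m$, and device 1 makes $L/M$ visits on average. So in phase $m$, $\E Z\le16M^2\epsilon L+L/M=2L/M$.

Let $F_k$ be the average, over phase $m$, of the probability that device 1 selects $k$, conditional on the history and on facing $\cG_m$. Lemma \ref{l.needle} gives $\E F_{k_m^*}\le5/8+4\delta\sqrt{2L}/M\le3/4$. Compare device 1 with a list that ranks the hidden servers first. In phase $m$, risks are constant within every group other than $\cG_m$, so the phase contributes $(\delta L/M)(1-\E F_{k_m^*})\ge\sqrt L/184$. The total is at least $M\sqrt L/184\ge\sqrt{MT}/300$. Some fixed choice of the hidden servers attains this average.

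\subsection{Proof of Theorem \ref{t.budget}}\label{a.budget}
\emph{Upper bound.} Here $\Lambda\le(d+1)\ln(JK)$. Use $\eta_j=\eta=\Lambda/B$, where $B$ is the smaller of the following two values, each paired with a set $\mathcal D$ of servers.
\begin{enumerate}
\item[(i)] $B=2\sqrt{\Lambda KT}$, with $\mathcal D=\cK$.
\item[(ii)] $B=\sqrt{8\Lambda dT}+2(\Lambda KT^2/J)^{1/3}$, with $\mathcal D$ the servers blocked for more than half of the devices in the current pattern. Then $|\mathcal D|\le2d$.
\end{enumerate}
Assume $B\le T$, since otherwise regret at most $B$ is trivial. In both cases $\Lambda\le T$, $\eta\le\sqrt{\Lambda/T}$ and $2\eta|\mathcal D|\le B/(2T)$.

Given a pattern and risks, let $\Delta_j(k)$ be the excess risk of $k$ over the best server accessible to $j$. Following the inverse-gap weighting of \cite{abe}, device $j$ gives probability $2\eta/(\Delta_j(k)+B/T)$ to each accessible $k\in\mathcal D$. These probabilities total at most $1/2$. It spreads a further $B/(2T)$ uniformly over its accessible servers, and gives the rest to its best one. Its excess risk is at most $B/T$.

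Consider a list that selects $k$. Its $\psi$ term in \eqref{e.suff} is at most $2\eta/n(k)$. If $k\in\mathcal D$, this is at most $\Delta_j(k)+B/T$. Otherwise $n(k)\ge JB/(4KT)$, so it is at most $8\Lambda KT/(JB^2)\le B/T$. Thus \eqref{e.suff} holds, and Lemma \ref{l.care} gives regret at most $6B=O(\Gamma\sqrt{\ln(JK)})$.

\emph{Lower bound.} Let a protocol guarantee regret $R$ to every device. As in \cite{kleinberg}, use $D$ phases of $\lfloor T/D\rfloor$ slots, followed by zero risks. In each phase, a pool of at least $P$ servers has risks as in Lemma \ref{l.needle}. After the phase, its hidden server leaves the pool, receives risk $1$, and is blocked for device 1. The list that ranks the hidden servers in order of appearance then always selects the current one.

Suppose that the expected total number of pool selections is at most $H\ge DP$. Take $\delta=\frac1{32}\sqrt{DP/H}$, and let $F_k$ be the fraction of a phase in which device 1 selects $k$. Apply Lemma \ref{l.needle} conditionally on the earlier phases. By Jensen's inequality, the average of $\E F_{k^*}$ over the phases is at most $3/4$. In both constructions below, device 1 can access no server of mean less than $1/2$ other than the hidden one. Hence
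\begin{equation}\label{e.low}
R\ge\frac{\delta T}{8}=\frac{T}{256}\sqrt{\frac{DP}{H}}.
\end{equation}

In the first construction, server 1 has risk $0$ and is blocked for device 1 only. The initial pool is $\{2,\dots,K\}$, with $D=d$ and $P=K-d$. At most $d$ servers are ever blocked for device 1. Each pool selection by another device costs that device at least $1/4$, so $H=T+4JR$ is valid. Then \eqref{e.low} gives $R=\Omega\big(\min\{\sqrt{dKT},(dKT^2/J)^{1/3}\}\big)$.

In the second construction, $d\ge4$. The initial pool $\{1,\dots,d\}$ is blocked for all devices except device 1, and the other servers have risk $1$. With $D=P=\lfloor d/2\rfloor$ and $H=T$, \eqref{e.low} gives $R=\Omega(d\sqrt T)$. For $d<4$, this follows from the standard $\Omega(\sqrt T)$ bound under full information. Together, the two bounds give $R=\Omega(\Gamma)$.

\end{document}
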